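# No computable bound on the dictionary for feedback linearization on a prescribed domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionary methods for feedback linearization assume that a known list of functions contains a linearizing change of coordinates for the domain of interest. We study how large this list must be when the domain is a fixed cube. Our systems are polynomial and have 16 states. Each comes with a polynomial solution of the linearization equation that is nonsingular on the whole cube, so only injectivity is missing. With four inputs, we prove that it is undecidable whether some monomial dictionary is complete, and that the least complete degree has no computable bound in terms of the size of the data defining the problem. With two inputs, the existence of a smooth linearization on the cube is already undecidable, and its best condition number has no computable bound. With one input, polynomial linearizations obey an explicit degree bound.

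## I. Introduction

Feedback linearization turns a nonlinear plant into chains of integrators through a change of coordinates and a static feedback. De Persis, Gadginmath, Pasqualetti and Tesi [1] showed that both can be learned from finitely many samples. They expand the unknown functions in a dictionary and compute the null space of a data matrix. For rich data, every vector in this null space solves the linearization equation on the entire domain.

The method needs a *complete* dictionary, one that contains a valid change of coordinates. The remedy proposed in [1] for imprecise prior knowledge is to add more functions. We ask whether this remedy can replace the completeness assumption: is there a rule that says how many monomials suffice for a polynomial plant?

*Related work.* Local linearizability is characterized by rank and involutivity conditions [2], [3]. Geometric conditions for global linearizability appear in [4] and in the survey [5]. Linearizing maps have been learned from dictionaries [1], [6] and by physics-informed training [7]. The completion of an injective immersion to a diffeomorphism is studied for observers in [8]. Other properties of polynomial systems, such as Lyapunov stability, are undecidable [9]. We know of no earlier undecidability result, or noncomputable lower bound, for static feedback linearization of polynomial systems on a given domain.

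Our proof starts from the undecidability of the extension problem for maps to the sphere, due to Čadek, Krčál, Matoušek, Vokřínek and Wagner [10]. It borrows three further ideas.

- Difference vectors at double points are the standard obstruction to lifting a map to an embedding; see [11] and its references.
- Deriving geometric lower bounds from undecidability is due to Nabutovsky [12]. Manin and Weinberger [13] applied this to immersions.
- Controlling derivatives by fast oscillations comes from convex integration [14].

In [10] and [13] the difficulty lies in the topology of the input spaces. Here the domain is always a cube, and the coordinates must satisfy differential equations.

*Contribution.* We consider polynomial systems on $[-1,1]^{16}$, supplied with a polynomial solution that is nonsingular at every point.

- With four inputs, the least degree of a complete monomial dictionary exceeds every computable function of the problem size on some instances (Theorem 1). So does the number of samples needed for the guarantee of [1] with such a dictionary (Corollary 1).
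- With two or four inputs, smooth linearizability on the cube is undecidable, and the best condition number has no computable bound (Theorem 2). This applies to every dictionary of smooth functions.
- With one input, the degree has an explicit bound (Proposition 2).

The lower bounds hold even when the model is known. They concern injectivity on the prescribed cube, and do not apply if the domain may be shrunk.

*Notation and definitions.* The Euclidean norm is $|\cdot|$, and $S^2\subset\mathbb R^3$ is the unit sphere. A function is smooth on a cube if it extends smoothly to a neighborhood. The symbol $\simeq$ denotes homotopy of maps into $\mathbb R^3\setminus\{0\}$. Computable functions are total. By *Tarski's algorithm* we mean the decision procedure for first-order sentences over $\mathbb R$ with real algebraic coefficients [15].

## II. Problem setting

### A. Linearization on a prescribed domain

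Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathcal D=[-1,1]^n,\quad u\in\mathbb R^m. \tag{1}$$
A *solution* is a smooth triple $(\tau,\delta,\gamma)$ such that, on $\mathcal D\times\mathbb R^m$,
$$\frac{\partial\tau}{\partial x}(f+gu)=A_c\tau+B_c(\delta+\gamma u). \tag{2}$$
Here $(A_c,B_c)$ consists of $m$ chains of integrators, whose lengths $r_1\ge\dots\ge r_m\ge1$ sum to $n$.

A solution is *regular* if $\partial\tau/\partial x$ and $\gamma$ are nonsingular throughout $\mathcal D$. It is a *linearization* if, in addition, $\tau$ is injective on $\mathcal D$, as required of a coordinate transformation in [1]. The condition number of a linearization is the finite quantity
$$\operatorname{cond}(\tau)=\sup_{x\ne x'}\frac{|\tau(x)-\tau(x')|}{|x-x'|}\;\sup_{x\ne x'}\frac{|x-x'|}{|\tau(x)-\tau(x')|},$$
where $x,x'$ range over $\mathcal D$.

**Example 1 (A regular solution that is not a linearization).** Let $\dot x=u$ with $n=m=2$, and identify $\mathbb R^2$ with $\mathbb C$. Then $\tau(x)=(2+x)^8$ gives a regular solution. The states $2e^{\pm i\pi/8}-2$ lie in $\mathcal D$ and have the same image. If one of them is the setpoint, a controller designed in the $\tau$-coordinates sees zero error at the other. ∎

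A dictionary $(Z,Y,W)$ is *complete* if some linearization has the form
$$\tau=TZ,\qquad\delta=NY,\qquad\gamma=MW$$
with constant matrices $T,N,M$. It is *monomial of degree $d$* if $Z$ lists the $s=\binom{n+d}{n}$ monomials of degree at most $d$. We do not restrict $Y$ and $W$.

Evaluating (2) on a dataset $\mathbb D$ of $L$ samples $(x_i,u_i,\dot x_i)$ gives $nL$ linear equations
$$\mathcal F(\mathbb D)\operatorname{vec}(T,N,M)=0.$$
Under the richness condition of [1, Theorem 2], every vector in $\ker\mathcal F(\mathbb D)$ defines a solution.

### B. Objective and assumptions

The defect in Example 1 is removed by taking $\tau(x)=x$. Our objective is to measure how hard such a repair can be in general.

**Assumption 1.** The entries of $f$ and $g$ are given polynomials with rational coefficients, and $f(0)=0$. A regular polynomial solution $(\tau^0,\delta^0,\gamma^0)$ with rational coefficients is also given. ∎

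We call these data an *instance*. Its *size* $\ell$ is the number of bits in the dense coefficient lists. Every instance is linearizable near each point of $\mathcal D$, and the given solution passes the nonsingularity tests of [1, Section IV-B] at each point.

If $\tau$ is polynomial, then so are $\delta$ and $\gamma$, by (2). For fixed $d$, the existence of a polynomial linearization with $\deg\tau\le d$ is a first-order sentence, so Tarski's algorithm decides it.

We use the following result, which is [10, Theorem 1.1(a)] with $k=2$.

**Lemma 1.** For a fixed triangulation of $S^2$, no algorithm decides the following problem. Given finite simplicial complexes $A\subseteq X$ with $\dim X=4$ and a simplicial map $\varphi:A\to S^2$, does $\varphi$ extend continuously to $X$? □

## III. Main results

Both lower bounds follow from one construction.

**Proposition 1.** From $(X,A,\varphi)$ as in Lemma 1, one can compute a polynomial map $P:\mathbb R^{16}\to\mathbb R^{13}$ with rational coefficients and two instances $\Sigma_2,\Sigma_4$, with $n=16$ and $m=2,4$ respectively, such that the following are equivalent:

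(a) $\varphi$ extends continuously to $X$;

(b) $\Sigma_2$ has a linearization;

(c) $\Sigma_4$ has a polynomial linearization;

(d) $\Sigma_4$ has a linearization;

(e) there is a continuous $h:\mathcal D\to\mathbb R^3$ such that $(P,h)$ is injective on $\mathcal D$.

Moreover, in every linearization of $\Sigma_2$ or $\Sigma_4$, the first 13 components of $\tau$ are functions of $P$. □

*Proof.* See Section VI. ∎

The idea is to bend the cube into a U. The first output fixes 13 coordinates, and the other three must distinguish the two arms of the U. Over a copy of $X$, the arms have equal values of $P$, so the difference of the remaining coordinates gives a map $X\to\mathbb R^3\setminus\{0\}$. Over $A$, the pairs of points slide down to the bend, which forces this map to be homotopic to $\pm\varphi$.

With two inputs there is a further constraint: the remaining coordinates must be $(H,\dot H,\ddot H)$ for a single function $H$. We meet it with an oscillation of increasing frequency.

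### A. Monomial dictionaries

**Theorem 1 (Degree of a complete dictionary).** Consider instances with $n=16$ and $m=4$.

(i) It is undecidable whether an instance has a complete monomial dictionary.

(ii) For every computable $R:\mathbb N\to\mathbb N$, infinitely many instances have a complete monomial dictionary but none of degree at most $R(\ell)$. □

*Proof.* A complete monomial dictionary of degree $d$ exists exactly when there is a polynomial linearization with $\deg\tau\le d$. Thus (i) follows from Lemma 1 and the equivalence of (a) and (c).

Suppose (ii) fails for some $R$. Add a constant to $R$ to cover the finitely many exceptions. Running Tarski's algorithm at degree $R(\ell)$ then decides the problem in (i), a contradiction. ∎

**Corollary 1 (Number of samples).** Take an instance from Theorem 1(ii) and any complete monomial dictionary. If every vector in $\ker\mathcal F(\mathbb D)$ defines a solution, then $L>R(\ell)$. □

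*Proof.* Consider the triples with $N=0$, $M=0$, and with zero rows of $T$ at the head of each chain. They form a space of dimension $(n-m)s$. Only the zero triple in this space is a solution, because every component of $\tau$ is the head of a chain or one of its time derivatives. Hence $\mathcal F(\mathbb D)$ is injective on this space, and $nL\ge(n-m)s$. Therefore $L\ge 3s/4\ge d>R(\ell)$. ∎

By comparison, polynomial interpolation identifies $f$ and $g$ from a number of samples computable from their degrees.

### B. Arbitrary dictionaries and two inputs

The next result shows that the obstruction does not come from the choice of monomials.

**Theorem 2 (Existence and conditioning of smooth linearizations).** Consider instances with $n=16$ and fixed $m\in\{2,4\}$.

(i) It is undecidable whether an instance has a linearization.

(ii) For every computable $R:\mathbb N\to\mathbb N$, infinitely many instances have a linearization but none with $\operatorname{cond}(\tau)\le R(\ell)$. □

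*Proof.* Part (i) follows from Lemma 1 and Proposition 1.

Suppose (ii) fails, and enlarge $R$ to cover the exceptions. Given $(X,A,\varphi)$, construct $\Sigma_m$ and put $K=R(\ell)$. If $\varphi$ extends, then after scaling there is a linearization with
$$|x-x'|\le|\tau(x)-\tau(x')|\le K|x-x'|.$$
By the last claim of Proposition 1, its last three components $h$ satisfy
$$\begin{aligned}|h(x)-h(x')|&\le K|x-x'| &&\text{for all }x,x',\\ |h(x)-h(x')|&\ge|x-x'| &&\text{whenever }P(x)=P(x').\end{aligned}\tag{3}$$

Enumerate the points $x^1,x^2,\dots$ of $\mathcal D$ with algebraic coordinates. For each $j$, Tarski's algorithm decides whether there are values $h(x^1),\dots,h(x^j)$ satisfying (3). If $\varphi$ extends, all these tests succeed.

Conversely, suppose all tests succeed. Normalize $h(x^1)=0$. A diagonal argument gives a function satisfying (3) on all algebraic points, and it has a Lipschitz extension to $\mathcal D$. Algebraic points are dense in every semialgebraic set defined over $\mathbb Q$. In particular they are dense in $\{(x,x')\in\mathcal D^2:P(x)=P(x')\}$. So (3) holds everywhere, (e) holds, and $\varphi$ extends.

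Now run these tests in parallel with a search for a polynomial linearization of $\Sigma_4$ of degree $1,2,\dots$. Either a test fails or the search succeeds, and the outcome decides whether $\varphi$ extends. This contradicts Lemma 1. ∎

**Remark 1 (Robustness).** The construction ends by choosing one polynomial $Q$, subject only to the strict inequalities (8) below. Every such $Q$ gives the same answer, so the phenomenon persists under small perturbations of $Q$. It is also not a boundary effect: the proof that (e) implies (a) uses only interior points of $\mathcal D$. ∎

## IV. Discussion

### A. Single-input systems

Theorem 1 has no analogue for one input.

**Proposition 2.** Suppose an instance with $m=1$ has a polynomial linearization. Then it has one in which $\tau,\delta,\gamma$ have degree at most
$$\deg\tau^0_1+n\max\{\deg f,\deg g\}.$$
In particular, the existence of a complete monomial dictionary is decidable for single-input instances. □

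*Proof.* Let $\tau$ be a polynomial linearization. Both $d\tau_1$ and $d\tau_1^0$ annihilate the $(n-1)$-dimensional distribution spanned by $g,\dots,\operatorname{ad}_f^{n-2}g$ [3, Section 4.2]. Hence $\tau_1$ and $\tau_1^0$ are algebraically dependent.

By the theorems of Gordan and Noether [16, Section 1.2], a field between $\mathbb R$ and $\mathbb R(x)$ that has transcendence degree one and contains a nonconstant polynomial equals $\mathbb R(q)$ for a polynomial $q$. Bézout's identity gives $\mathbb R(q)\cap\mathbb R[x]=\mathbb R[q]$. Thus $\tau_1=F(q)$ and $\tau_1^0=F_0(q)$ for univariate polynomials $F,F_0$, and $\deg q\le\deg\tau_1^0$.

Since $d\tau_1\ne0$, we have $F'(q)\neq0$ on $\mathcal D$. Locally, $q$ is therefore a function of $\tau_1$, so its first $n-1$ time derivatives do not depend on $u$. Consequently $\tau^*=(q,L_fq,\dots,L_f^{n-1}q)$ defines a solution within the stated degree bound.

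The chain rule gives $\tau=\Theta\circ\tau^*$ for a polynomial map $\Theta$, and $\gamma=F'(q)\gamma^*$. Hence this solution is regular and $\tau^*$ is injective. ∎

### B. Enlarging the dictionary

For a given instance, one can raise the degree until Tarski's algorithm finds a linearization. This search terminates whenever a complete monomial dictionary exists. Theorem 1 shows that, with four inputs, there is no algorithmic rule for abandoning it correctly in all the other cases. Additional data cannot provide such a rule, because an instance already contains the exact model.

## V. Concluding remarks

On a prescribed cube, the completeness assumption of [1] cannot be replaced by a computable choice of monomial degree for four-input polynomial systems. For two-input systems, no smooth dictionary guarantees a computable bound on conditioning.

The two-input linearizations constructed here use smooth cutoffs, so we do not settle the degree question for $m=2$ or $m=3$. We have not minimized the state dimension. The polynomials $f$ and $g$ in our instances have no fixed degree bound.

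## VI. Appendix

This section proves Proposition 1. Homotopy extension and local degree are used in their standard forms [17].

### A. Encoding the extension problem

Let $S=[-1,1]^9$. Realize $X$ linearly in the interior of $S$, with rational vertices in general position. Compute a triangulation of $S$ in which $X$ and $A$ are subcomplexes. After a barycentric subdivision both are full. Using a fixed semialgebraic homeomorphism of the target with the unit sphere, regard $\varphi$ as a continuous semialgebraic map $A\to S^2$.

Let $\alpha_0:S\to[0,1]$ be affine on simplices, equal to $0$ at the vertices of $A$ and to $1$ at the others. Define $\beta_0$ in the same way from $X$. Then
$$\beta_0\le\alpha_0,\qquad\alpha_0^{-1}(0)=A,\qquad\beta_0^{-1}(0)=X.$$
Dropping the other barycentric coordinates and renormalizing gives retractions $\rho_A:\{\alpha_0<1\}\to A$ and $\rho_X:\{\beta_0<1\}\to X$.

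Put $\Phi=(1-\alpha_0)\,\varphi\circ\rho_A$ where $\alpha_0<1$, and $\Phi=0$ elsewhere. This map is continuous and semialgebraic. By enumeration and Tarski's algorithm, find a polynomial map $a:\mathbb R^9\to\mathbb R^3$ with rational coefficients such that $|a-\Phi|\le1/8$ on $S$. Then
$$|a|\ge1/4\ \text{ on }\{\alpha_0\le1/2\},\qquad a|_A\simeq\varphi. \tag{4}$$

**Lemma 2.** If $\varphi$ extends to $X$, there is a smooth $G:\mathbb R^9\to\mathbb R^3$ such that $G=a$ near $\{\alpha_0\le1/4\}$ and $|G|\ge1/4$ on $\{\beta_0\le1/2\}$. □

*Proof.* Let $\bar\varphi:X\to S^2$ be an extension. The map $\bar\varphi\circ\rho_X$ is defined on the polyhedron $\{\beta_0\le1/2\}$. On the subpolyhedron $\{\alpha_0\le1/2\}$ it is homotopic to $\varphi\circ\rho_A$ through
$$\bar\varphi\circ\rho_X\big((1-t)y+t\rho_A(y)\big),\qquad 0\le t\le1.$$
By homotopy extension, $\varphi\circ\rho_A$ extends from the subpolyhedron to a map $\varphi_1:\{\beta_0\le1/2\}\to S^2$.

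The map $G_0=\max\{1-\alpha_0,1/2\}\,\varphi_1$ has norm at least $1/2$ and equals $\Phi$ on $\{\alpha_0\le1/2\}$. Extend $G_0-\Phi$ continuously to $S$, and then to $\mathbb R^9$ by nearest-point projection. Mollify it with error at most $1/8$, keeping it zero near $\{\alpha_0\le1/4\}$, and add $a$. The result $G$ satisfies $|G-G_0|\le1/4$ on $\{\beta_0\le1/2\}$. ∎

### B. Oscillating functions

Write $p=(y,\eta,p_{11},p_{12})\in\mathbb R^{12}$, where $y=(p_1,\dots,p_9)$ and $\eta=p_{10}$. Set
$$\mathcal B=S\times[-1,2]\times[-1,1]^2,\qquad\mathcal L=\sum_{i=1}^{11}p_{i+1}\frac{\partial}{\partial p_i}.$$
For a smooth function $k(y,\eta)$, let $Jk=(k,\mathcal Lk,\mathcal L^2k)^\top$. Leibniz's rule reads
$$J(\mu k)=U_\mu Jk,\qquad U_\mu=\begin{bmatrix}\mu&0&0\\ \mathcal L\mu&\mu&0\\ \mathcal L^2\mu&2\mathcal L\mu&\mu\end{bmatrix}.$$
For smooth $G:\mathbb R^9\to\mathbb R^3$ and $\theta:\mathbb R\to\mathbb R$, define
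$$k_{G,\theta}=G_1(y)\cos\theta(\eta)+G_2(y)\sin\theta(\eta)+G_3(y).$$
Let $\|G\|_y$ be the sum of the norms of the first and second partial derivatives of $G$ at $y$.

**Lemma 3.** There are absolute rational constants $c_0\in(0,1]$ and $C_0\ge1$ with the following property. Suppose $\theta'\ge1$ and $|\theta''|\le(\theta')^2$, and let $p\in\mathcal B$ satisfy
$$p_{11}\ge3/8,\qquad|G(y)|\ge1/4,\qquad\theta'(\eta)\ge C_0\|G\|_y.$$
Then $|Jk_{G,\theta}(p)|\ge c_0$. Moreover, the segment from $Jk_{G,\theta}(p)$ to $EG(y)$ avoids the origin, where $E$ is an invertible matrix that depends on neither $y$ nor $G$. □

*Proof.* Put $v_1=G_1\cos\theta+G_2\sin\theta$, $v_2=-G_1\sin\theta+G_2\cos\theta$ and $V=\operatorname{diag}(1,\theta',(\theta')^2)$. Differentiation gives
$$V^{-1}Jk_{G,\theta}=\begin{bmatrix}1&0&1\\0&p_{11}&0\\0&\lambda&-p_{11}^2\end{bmatrix}\begin{bmatrix}G_3\\v_2\\v_1\end{bmatrix}+e,\qquad\lambda=\frac{\theta''p_{11}^2+\theta'p_{12}}{(\theta')^2}.$$
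The vector $e$ collects the terms in which $G$ is differentiated. Thus $|e|\le C\|G\|_y/\theta'$ for an absolute constant $C$.

Since $|\lambda|\le2$ and $p_{11}\in[3/8,1]$, the displayed matrix has a uniformly bounded inverse. The map $G\mapsto(G_3,v_2,v_1)$ is orthogonal. The first term is therefore $E_0G$, where $E_0$ is independent of $y$ and $G$ and has least singular value at least $8c_0$, for a suitable absolute $c_0$.

Taking $C_0\ge C/c_0$ gives $|E_0G|\ge2c_0$ and $|e|\le c_0$. Since $\theta'\ge1$, both claims follow with $E=VE_0$. ∎

Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi=1$ on $(-\infty,1/4]$ and $\psi=0$ on $[3/10,\infty)$. For $0<\varepsilon\le1/2$, put
$$\mu(\eta)=\varepsilon+(1-\varepsilon)\psi(\eta).$$
For $p\in\mathcal B$ with $1/4\le\eta\le3/10$, the matrix $\sqrt\eta\,U_\mu+U_{1-\mu}$ is triangular, with uniformly bounded entries and diagonal at least $1/2$. So there is a rational constant $C_1\ge1$, independent of $\varepsilon$, such that on this range
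$$\|U_\mu\|\le C_1,\qquad\big\|(\sqrt\eta\,U_\mu+U_{1-\mu})^{-1}\big\|\le C_1. \tag{5}$$

### C. Construction of the two systems

*Step 1: the overlap function.* On $\mathcal B$ define
$$\alpha=\max\{\alpha_0(y),1-2p_{11}\},\qquad\beta=\max\{\beta_0(y),1-2p_{11}\},$$
$$b=(1-\chi(\eta))\alpha+\chi(\eta)\beta.$$
Here $\chi=0$ for $\eta\le2/5$, $\chi=1$ for $\eta\ge1/2$, and $\chi$ is affine in between. Then $0\le\beta\le b\le\alpha\le3$, and $\beta\le1/4$ implies $p_{11}\ge3/8$.

*Step 2: the direction of the bend.* Compute an integer $\omega\ge\max\{20,\,C_0\max_S\|a\|_y\}$. Let $k_0=k_{a,\theta}$ with $\theta(\eta)=\omega\eta$. By (4) and Lemma 3, $|Jk_0|\ge c_0$ wherever $\alpha\le1/4$.

By truncating the sine and cosine series, compute a polynomial map $\Psi(p)$ with rational coefficients such that
$$|\Psi-Jk_0|\le\frac{c_0}{4C_1^2}\quad\text{on }\mathcal B. \tag{6}$$
Considering separately $\alpha\le1/4$ and $\alpha>1/4$, we obtain
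$$\kappa:=\alpha+|\Psi|^2\ge\kappa_0:=c_0^2/4\quad\text{on }\mathcal B.$$
Every invertible $3\times3$ matrix is connected to $I$ or $-I$ through invertible matrices. Hence (4), (6) and Lemma 3 give, for each fixed $\eta\in[-1,2]$,
$$\Psi(\cdot,\eta,\tfrac12,0)|_A\simeq\pm\varphi. \tag{7}$$

*Step 3: bending the cube.* Compute an integer $\Lambda\ge3$ that bounds $|\Psi|$ on $\mathcal B$, and set
$$\varepsilon=\frac{\kappa_0}{100\,\Lambda C_1^2}.$$
Write the state as $x=(y,\zeta,p_{11},p_{12},\xi,w)\in\mathbb R^{16}$, with $\zeta,\xi\in\mathbb R$ and $w\in\mathbb R^3$. Put
$$\eta=\xi^2+\varepsilon\zeta,\qquad z=\varepsilon w+\xi\,\Psi(p).$$
The map $x\mapsto(p,\xi,z)$ fixes the origin. It and its inverse are polynomial with rational coefficients. It sends $\mathcal D$ into the box
$$\mathcal B'=\mathcal B\times[-1,1]\times[-2\Lambda,2\Lambda]^3,$$
and in fact $|z|\le2\Lambda$ on $\mathcal D$. From now on, $\partial_\xi$ is taken with $p$ and $z$ fixed.

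*Step 4: the nonlinearity.* Fix an odd, piecewise polynomial $C^1$ function $\sigma$ with rational coefficients and $\sigma(\xi)=1$ for $\xi\ge1/4$. On $\mathcal B'$ define
$$Q_0=\kappa\xi-\langle\Psi,z\rangle+\sigma(\xi)\sqrt\eta\,(b-\alpha).$$
The last term is understood as zero for $\eta\le2/5$, where $b=\alpha$. Equivalently,
$$Q_0=\alpha\xi-\varepsilon\langle\Psi,w\rangle+\sigma(\xi)\sqrt\eta\,(b-\alpha).$$

The function $Q_0$ is a finite sum of products of a continuous function of $p$ and a $C^1$ function of $(\xi,z)$. By Weierstrass approximation, some polynomial $Q$ with rational coefficients satisfies
$$|Q-Q_0|<\varepsilon^2,\qquad|\partial_\xi Q-\partial_\xi Q_0|<\varepsilon^2\quad\text{on }\mathcal B'. \tag{8}$$
Since $Q_0$ is semialgebraic, enumeration and Tarski's algorithm find one.

At points of $\mathcal B'$ with $\eta\le2/5$ or $|\xi|\ge1/4$, we have
$$\partial_\xi Q_0=\kappa,\qquad\partial_\xi Q\ge\kappa_0/2. \tag{9}$$
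This covers all of $\mathcal D$, where $|\eta-\xi^2|\le\varepsilon$.

*Step 5: the systems.* Both systems have the equations
$$\dot p_i=p_{i+1}\ \ (i\le11),\qquad\dot p_{12}=Q-Q(0),\qquad\dot\xi=u_1.$$
They differ in the last block:
$$\Sigma_2:\ \dot z=(z_2,z_3,u_2),\qquad\Sigma_4:\ \dot z=(u_2,u_3,u_4).$$
In the coordinates $x$, these are polynomial systems of the form (1), with rational coefficients and $f(0)=0$.

Let $P=(p,Q-Q(0))$. By (9), $\tau^0=(P,z)$ gives a regular polynomial solution of each system, with chain lengths $(13,3)$ and $(13,1,1,1)$ respectively. Thus $\Sigma_2$ and $\Sigma_4$ are instances, and every step above is effective.

### D. From an extension to a linearization

We prove that (a) implies (b) and (c).

*The oscillation.* Take $G$ from Lemma 2. Choose a smooth $\theta$ such that:

- $\theta(\eta)=\omega\eta$ for $\eta\le3/10$;
- $\theta'\ge\omega$ and $|\theta''|\le(\theta')^2$ everywhere;
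- $\theta'(\eta)\ge C_0\max_S\|G\|_y$ for $\eta\ge2/5$.

The bound on $\theta''$ says that $1/\theta'$ has slope at most $1$ in absolute value. On an interval of length $1/10$, it can therefore decrease from $1/\omega\le1/20$ to an arbitrarily small positive value. This is why a system fixed in advance can accommodate an arbitrarily complicated $G$.

Let $k=k_{G,\theta}$. We claim that at every $p\in\mathcal B$ with $b(p)\le1/4$,
$$|Jk|\ge c_0,\qquad\text{and}\qquad Jk=Jk_0\ \text{ if }\eta\le3/10. \tag{10}$$
At such a point $p_{11}\ge3/8$. If $\eta\le2/5$, then $\alpha=b\le1/4$. So $G=a$ near $y$, and Lemma 3 applies because $\theta'\ge\omega$. If $\eta\ge2/5$, then $\beta\le1/4$ gives $|G(y)|\ge1/4$, and Lemma 3 applies by the third property of $\theta$. This proves (10).

*The second output.* Define
$$H=\mu(\eta)z_1+\operatorname{sign}(\xi)\,(1-\mu(\eta))\,k(y,\eta).$$
This is smooth near $\mathcal D$, because $1-\mu$ vanishes near the points of $\mathcal D$ with $\xi=0$. Along $\Sigma_2$,
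$$h:=(H,\dot H,\ddot H)^\top=U_\mu z+\operatorname{sign}(\xi)\,U_{1-\mu}Jk.$$
The next derivative of $H$ is $\mu u_2$ plus a smooth function of the state. So $\tau=(P,h)$ gives a solution for $\Sigma_2$.

In the coordinates $(p,\xi,z)$, its Jacobian determinant is $\mu^3\partial_\xi Q$, and $\det\gamma=\mu\,\partial_\xi Q$. The solution is therefore regular.

*Injectivity.* Let $x,x'\in\mathcal D$ have the same values of $p$, $Q$ and $h$.

Suppose first that $\eta\le1/4$, or that $\xi$ and $\xi'$ have the same sign. The formula for $h$ gives $z=z'$. Inequality (9) holds on the segment from $\xi$ to $\xi'$, so $\xi=\xi'$ and $x=x'$.

Otherwise we may assume $\eta>1/4$ and $\xi>0>\xi'$. Then $|\xi-\sqrt\eta|\le2\varepsilon$ and $|\xi'+\sqrt\eta|\le2\varepsilon$. The definitions of $z$ and $Q_0$ give
$$\begin{aligned}z-z'&=2\sqrt\eta\,\Psi+e_1,&|e_1|&\le6\Lambda\varepsilon,\\ Q_0(x)-Q_0(x')&=2\sqrt\eta\,b+e_2,&|e_2|&\le8\Lambda\varepsilon.\end{aligned}$$
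Since $Q(x)=Q(x')$, (8) implies $b\le8\Lambda\varepsilon+2\varepsilon^2\le1/4$. Thus (10) applies.

If $\eta\le3/10$, then
$$h(x)-h(x')=2(\sqrt\eta\,U_\mu+U_{1-\mu})Jk_0+U_\mu\big(2\sqrt\eta\,(\Psi-Jk_0)+e_1\big).$$
By (5), (6) and the choice of $\varepsilon$, its norm is at least
$$\frac{2c_0}{C_1}-\frac{c_0}{2C_1}-6C_1\Lambda\varepsilon>0.$$
If $\eta\ge3/10$, then $U_\mu=\varepsilon I$, and
$$|h(x)-h(x')|=|\varepsilon(z-z')+2(1-\varepsilon)Jk|\ge c_0-4\Lambda\varepsilon>0.$$
Both cases contradict $h(x)=h(x')$. This proves (b).

*The polynomial linearization.* The map $(P,h)$ is injective and has nonsingular Jacobian on the compact convex set $\mathcal D$, so it is bi-Lipschitz there. Hence $(P,\hat h)$ is also injective with nonsingular Jacobian for every polynomial map $\hat h$ sufficiently close to $h$ in $C^1(\mathcal D)$.

For $\Sigma_4$, the last three chains have length one. So $\tau=(P,\hat h)$ satisfies (2) with
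$$\delta=L_f(Q,\hat h),\qquad\gamma=\frac{\partial(Q,\hat h)}{\partial(\xi,z)}.$$
The matrix $\gamma$ is nonsingular because the Jacobian of $\tau$ in the coordinates $(p,\xi,z)$ is block triangular with diagonal blocks $I$ and $\gamma$. This proves (c), which implies (d).

### E. The first chain is determined by $P$

Let $\tau$ be a linearization of either system. Near an interior point, use $(P,z)$ as coordinates and apply the corresponding feedback, so that the system consists of chains of integrators.

For such chains, the first $j$ time derivatives of a function are independent of the input exactly when its differential annihilates the columns of $B_c,\dots,A_c^{j-1}B_c$ [3, Section 5.2]. Equivalently, the function locally depends on none of the last $j$ coordinates of any chain. The number of independent functions with this property is invariant under coordinate changes and regular feedback. These numbers determine the chain lengths, so $\tau$ also has $r_1=13$.

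Taking $j=12$ shows that $d\tau_1$ is a multiple of $dy_1$. The slices $y_1=\text{const}$ of the cube are convex, so $\tau_1=F(y_1)$ on all of $\mathcal D$ for a smooth $F$. Differentiating along the system shows that $\tau_1,\dots,\tau_{13}$ are functions of $P$.

This proves the last claim of Proposition 1. Taking $h=(\tau_{14},\tau_{15},\tau_{16})$ shows that each of (b) and (d) implies (e).

### F. From injectivity to an extension

Assume (e). Let $\mathcal C$ be the set of states satisfying
$$y\in\operatorname{int}S,\quad p_{11}=\tfrac12,\quad p_{12}=0,\quad|\xi|\le\tfrac34,\quad|\zeta|\le\tfrac12,\quad|w|\le\tfrac12,\quad Q_0=0.$$

*Passing from $Q_0$ to $Q$.* Starting at $x\in\mathcal C$, keep $(p,z)$ fixed and vary $\xi$ by at most $\varepsilon^2/\kappa_0$. Each of $\xi,\zeta,w$ changes by at most $1/100$, so this segment lies in the interior of $\mathcal D$. By (8) and (9), $Q$ is strictly increasing on the segment and changes sign.

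Let $\pi(x)$ be the unique zero. It depends continuously on $x$. The map $\pi$ is injective, since $x$ is recovered by subtracting $Q_0(\pi(x))/\kappa$ from the $\xi$-coordinate of $\pi(x)$.

We have $P(\pi(x))=(p,-Q(0))$. Consequently $\tilde h=h\circ\pi$ is continuous on $\mathcal C$, and injective on each subset of $\mathcal C$ on which $p$ is constant. We write its argument as $(p,\xi,z)$.

*Near the bend.* For small $r>0$ put $p_y=(y,r^2,\frac12,0)$, and define
$$\iota_y(z)=\Big(p_y,\ \frac{\langle\Psi(p_y),z\rangle}{\kappa(p_y)},\ z\Big),\qquad y\in\operatorname{int}S,\quad|z|\le\Lambda r.$$
These points satisfy $Q_0=0$. Their coordinates $\xi,\zeta,w$ tend to zero uniformly with $r$, so we can fix $r<1/2$ for which they all lie in $\mathcal C$. The continuous map
$$\Gamma(y,z)=\tilde h(\iota_y(z))-\tilde h(\iota_y(-z))$$
is then nonzero whenever $z\ne0$.

The map $\nu=\tilde h\circ\iota_0$ is a continuous injection of a 3-ball into $\mathbb R^3$, so its local degree is $\pm1$. The homotopy $\nu(z)-\nu(-tz)$, $0\le t\le1$, joins $\nu(z)-\nu(0)$ to $\Gamma(0,z)$ and has no zeros for $z\neq0$. Maps of $S^2$ to itself are classified by degree. Hence, on the punctured ball, $\Gamma(0,\cdot)$ is homotopic to $z\mapsto z$ or to $z\mapsto-z$.

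*Along the arms.* For $p=(y,\eta,\frac12,0)$, consider the two points
$$x^\pm(y,\eta)=\big(p,\ \pm\sqrt\eta,\ \pm\sqrt\eta\,\Psi(p)\big).$$
They have $\zeta=0$, $w=0$ and $Q_0=\pm\sqrt\eta\,b$. The function $b$ vanishes for $(y,\eta)$ in
$$\big(A\times[r^2,\tfrac12]\big)\cup\big(X\times\{\tfrac12\}\big).$$
On this set both points lie in $\mathcal C$, and
$$\Delta(y,\eta)=\tilde h(x^+)-\tilde h(x^-)$$
is continuous and nowhere zero.

For $y\in A$ we have $\kappa=|\Psi|^2$, so $x^\pm(y,r^2)=\iota_y(\pm r\Psi(p_y))$. As maps of $y\in A$, therefore,
$$\Delta(y,\tfrac12)\simeq\Delta(y,r^2)=\Gamma(y,r\Psi(p_y))\simeq\Gamma(0,r\Psi(p_y))\simeq\pm\Psi(p_y)\simeq\pm\varphi(y).$$
The second homotopy contracts the first argument of $\Gamma$ to $0$ inside $\operatorname{int}S$. The last one is (7). Each sign is constant over all of $A$.

The map $\Delta(\cdot,\frac12)$ is defined and nonzero on all of $X$. Normalizing it and applying homotopy extension shows that $\varphi$ or $-\varphi$ extends to $X$. In either case $\varphi$ extends. Thus (e) implies (a), and Proposition 1 is proved. ∎
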